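\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{algo}[thm]{Algorithm}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\per}{\operatorname{per}}
\newcommand{\tI}{\mathsf{I}}
\newcommand{\tS}{\mathsf{S}}
\newcommand{\tM}{\mathsf{M}}
\newcommand{\tC}{\mathsf{C}}

\title{Forward-Flatness of Polynomial Systems\\ at Regular Equilibria is PSPACE-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Forward-flatness of a nonlinear discrete-time system can be checked by two mutually dual geometric tests, which are commonly described as efficient. We determine the computational complexity of the question they answer. For polynomial systems with rational coefficients, under the usual assumption that the codistributions of the test have constant dimension near the equilibrium, deciding forward-flatness is PSPACE-complete. Hardness holds already for quadratic control-affine systems, and with only three inputs the problem is still coNP-hard. Both results also hold for backward-flatness, with cubic systems. Static feedback linearizability of systems without redundant inputs, by contrast, is decidable in randomized polynomial time under the same assumption. Finally, unless $\mathrm{PSPACE}=\mathrm{MA}$, forward-flat quadratic systems need not have any flat output of polynomial circuit size.
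\end{abstract}

\section{Introduction}

A control system is flat, in the sense of Fliess, L\'evine, Martin and Rouchon \cite{FLMR}, if its trajectories are freely parameterized by an output and finitely many of its derivatives. A flat output makes planning and tracking easy, so the basic question of the theory is how to recognize flat systems and find their flat outputs.

In discrete time, derivatives are replaced by shifts \cite{DKS}. Allowing only forward-shifts gives forward-flatness, which amounts to linearizability by endogenous dynamic feedback \cite{AM,KK}. Kolar, Diwold and Sch\"oberl \cite{KDS} characterized it by a sequence of distributions, extending Grizzle's test for static feedback linearizability \cite{Gr}. A test based on codistributions followed in \cite{KSS}. Schrotshamer, Kolar and Sch\"oberl \cite{Dual} proved that the two tests are dual, and condensed the main step of each into one matrix computation. Analogous tests for backward-flatness were given in \cite{Back1,Back2}.

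For $n$ states, these tests finish after at most $n+1$ rounds of linear algebra and differentiation, and they are regarded as computationally efficient \cite{Back1,Back2}. However, each round differentiates the result of the previous one, so the number of rounds says little about the cost. Complexity results are known for many other control problems \cite{BT,So}. To our knowledge, none is known for forward- or backward-flatness.

We settle this question for polynomial systems with rational coefficients at regular equilibria, that is, under the constant-dimension assumption on which the tests rest.
\begin{itemize}
\item Deciding forward-flatness is PSPACE-complete, already for quadratic control-affine systems (Theorem~\ref{thm:main}). Thus no test, geometric or otherwise, runs in polynomial time unless $\mathrm{P}=\mathrm{PSPACE}$.
\item For every fixed number $m\ge3$ of inputs, the problem is coNP-hard, again for quadratic systems (Theorem~\ref{thm:three}). Both theorems hold for backward-flatness with cubic systems.
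\item Static feedback linearizability (without redundant inputs) and forward-flatness with one input are decidable in randomized polynomial time (Proposition~\ref{prop:static}).
\item Unless $\mathrm{PSPACE}=\mathrm{MA}$, forward-flat quadratic systems need not have a flat output that can be evaluated with polynomially many arithmetic operations and shifts (Corollary~\ref{cor:size}).
\end{itemize}
The main construction is a system on which the geometric tests are forced to evaluate a quantified Boolean formula. We encode the formula by polynomials as in the proof of $\mathrm{IP}=\mathrm{PSPACE}$ by Lund, Fortnow, Karloff and Nisan \cite{LFKN} and Shamir \cite{Sha}, with Shen's degree reduction \cite{She}. What is new is that each operation of this encoding can be realized by one round of the flatness test.

Sections~\ref{sec:sys} and \ref{sec:tests} recall forward-flatness and the tests, and give a version of the test that runs in polynomial space. Section~\ref{sec:main} proves the matching lower bound. Section~\ref{sec:further} treats few inputs, static feedback and the size of flat outputs, and Section~\ref{sec:ex} contains an example.

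\section{Discrete-time Systems and Forward-flatness}\label{sec:sys}

Let
\begin{equation}\label{eq:sys}
x^+=f(x,u),\qquad \dim(x)=n,\quad\dim(u)=m,
\end{equation}
be a smooth system with an equilibrium at which $\operatorname{rank}(\partial_{(x,u)}f)=n$. Unless stated otherwise, this equilibrium is the origin. On functions of $x,u,u_{[1]},u_{[2]},\dots$, the forward-shift $\delta$ substitutes $f(x,u)$ for $x$ and $u_{[i+1]}$ for $u_{[i]}$. We write $h^+=\delta(h)$ and $h_{[i]}=\delta^i(h)$. On 1-forms, $\delta$ acts by pullback.

\begin{defn}
The system \eqref{eq:sys} is \emph{forward-flat} around the equilibrium if there is a smooth $m$-tuple $y=\varphi(x,u,\dots,u_{[l]})$, called a \emph{flat output}, such that locally $x$ and $u$ are smooth functions of $y,y_{[1]},\dots,y_{[r]}$ for some $r$. If $\varphi$ and these functions are polynomials, we call the system \emph{globally forward-flat}.
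\end{defn}

The differentials of $y,y_{[1]},\dots$ are linearly independent at the equilibrium, because there the $m$ forms $\dd y$ generate an $\mathbb{R}[\delta]$-module of rank $m$. Hence $y$ and its shifts can be used as local coordinates.

Backward-flatness is defined in the same way with backward-shifts. We only need the following characterization \cite[Corollary~9]{Back1}. Complete $f$ to a local diffeomorphism $(x,u)\mapsto(x^+,\zeta)$ and solve for $x=\hat f(x^+,\zeta)$. The \emph{associated system} $z^+=\hat f(z,v)$ has the time-reversed trajectories of \eqref{eq:sys}. It is forward-flat if and only if \eqref{eq:sys} is backward-flat, and its own associated system is \eqref{eq:sys}. We call $(x^+,\zeta)$ \emph{adapted coordinates}.

In all statements on complexity, $f$ is polynomial with rational coefficients. It is given by a list of monomials, with all numbers written in binary. Hardness refers to polynomial-time many-one reductions. For the classes PSPACE, coNP and MA, see \cite{AB}.

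\section{Geometric Tests for Forward-flatness}\label{sec:tests}

\subsection{The Codistribution-based Test and its Dual}

Put $F=\spn\{\dd f\}$. The test of \cite{KSS} reads as follows.

\begin{algo}\label{alg:P}
Let $P_1=\spn\{\dd x\}$. Round $k\geq1$ has three steps.
\begin{enumerate}
\item Form $P_k\cap F$.
\item Add all iterated Lie derivatives along $F^\perp$, and call the result $P_{k+1}^+$.
\item Put $P_{k+1}=\delta^{-1}(P_{k+1}^+)$.
\end{enumerate}
\end{algo}

In adapted coordinates, Step~2 differentiates the coefficients of forms $\sum_i c_i(x^+,\zeta)\,\dd x_i^+$ with respect to $\zeta$. We call the equilibrium \emph{regular} if, in every round, the codistributions of Steps~1 and~2 have constant dimension near it. When backward-flatness is concerned, regularity refers to the associated system.

At a regular equilibrium, the $P_k$ are integrable codistributions on the state space, they do not depend on the choice of coordinates, and $P_{k+1}\subset P_k$ \cite{KSS}. The sequence therefore becomes stationary at some index $\bar k\le n+1$. The next theorem is due to \cite{KDS,KSS}. We include a short proof to show that no further rank assumption is needed.

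\begin{thm}\label{thm:test}
Around a regular equilibrium, \eqref{eq:sys} is forward-flat if and only if $P_{\bar k}=0$.
\end{thm}

\begin{proof}
Write $P_k=\spn\{\dd h_k\}$, and include $k=0$ with $h_0=(x,u)$. Put $m_k=\dim P_k-\dim(P_k\cap F)$, so that $m_0=m$. Since $P_k\cap F\subset\delta(P_{k+1})\subset F$, the sum $P_{k+1}+\delta(P_{k+1})$ has constant dimension, and its codimension in $P_k+\delta(P_{k+1})$ is $m_k-m_{k+1}$. Hence $h_k$ is a function of $h_{k+1}$, $h_{k+1}^+$ and $m_k-m_{k+1}$ of its own components. If $P_{\bar k}=0$, these components are $m$ in total and form a flat output.

Conversely, use a flat output and its shifts as coordinates, and suppose $P_{\bar k}\neq0$. Let $y_{j,[r]}$ be a shift of highest order on which $h_{\bar k}$ depends. Then $v=\partial_{y_{j,[r+1]}}$ annihilates $P_{\bar k}$. The $m$ fields $\partial_{y_1},\dots,\partial_{y_m}$ annihilate $f,u_{[1]},u_{[2]},\dots$, so they span $F^\perp$, and they commute with $v$. Hence $v$ annihilates $P^+_{\bar k+1}=\spn\{\dd h_{\bar k}^+\}$. But $h_{\bar k}^+$ depends on $y_{j,[r+1]}$, a contradiction.
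\end{proof}

The test of \cite{KDS} starts from $E_0=\spn\{\partial_u\}$ and obtains $E_k$ from the pushforward of the largest projectable subdistribution $D_{k-1}\subset E_{k-1}$. By \cite{Dual},
\begin{equation}\label{eq:dual}
P_k=E_{k-1}^\perp,\qquad P_{k+1}^++P_k=D_{k-1}^\perp .
\end{equation}
Our results therefore concern both tests. In particular, Step~2 adds nothing exactly when $E_{k-1}$ is projectable.

The decision problem studied here is the following: \emph{given a polynomial system \eqref{eq:sys} whose origin is a regular equilibrium, is it forward-flat around the origin?} Regularity is a promise. Our algorithms do not have to check it, and our reductions have to guarantee it.

\subsection{A Test in Polynomial Space}

Step~3 requires a local inversion and may leave the class of rational functions. We avoid it by working along trajectories. Let $\mathcal K$ be the field of rational functions over $\mathbb{Q}$ in the $\nu=n+nm$ variables $(x,u,\dots,u_{[n-1]})$, and put $X_k=\spn_{\mathcal K}\{\dd x_{[k]}\}$ for $k=0,\dots,n$.

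\begin{algo}\label{alg:Om}
Let $\Omega_1=X_0$. For $k=1,\dots,n$, let $\Omega_{k+1}$ be the $\mathcal K$-span of $\Omega_k\cap X_k$ and its iterated Lie derivatives along $X_k^\perp$. Accept if $\Omega_{n+1}=0$.
\end{algo}

\begin{lem}\label{lem:Om}
If the origin is regular, then $\dim_{\mathcal K}\Omega_k=\dim P_k$ for $k\le n+1$, and $\dim_{\mathcal K}(\Omega_k\cap X_k)=\dim(P_k\cap F)$ for $k\le n$.
\end{lem}

\begin{proof}
Outside a proper algebraic subset of $\mathbb{R}^\nu$, linear algebra over $\mathcal K$ agrees with pointwise linear algebra. We show by induction that $\Omega_k=\delta^{k-1}(P_k)$ near the origin, outside such a subset. This is clear for $k=1$.

The operator $\delta^{k-1}$ is the pullback by the map $(x_{[k-1]},u_{[k-1]})$, which is a submersion near the origin. Hence $\Omega_k\cap X_k=\delta^{k-1}(P_k\cap F)$. By the Leibniz rule, the pointwise span of the iterated Lie derivatives does not depend on the bases chosen for $\Omega_k\cap X_k$ and $X_k^\perp$. With rational bases, it is $\Omega_{k+1}$. Alternatively, complete $(x_{[k]},\zeta_{[k-1]})$ by functions $\eta$ to local coordinates on $\mathbb{R}^\nu$. Then $X_k^\perp$ is spanned by $\partial_{\zeta_{[k-1]}}$ and $\partial_\eta$, and a pulled-back basis of $P_k\cap F$ does not involve $\eta$. With these bases, the span is $\delta^{k-1}(P_{k+1}^+)=\delta^k(P_{k+1})$.
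\end{proof}

\begin{prop}\label{prop:upper}
For polynomial systems with regular origin, forward-flatness and backward-flatness can be decided in polynomial space.
\end{prop}

\begin{proof}
By Theorem~\ref{thm:test} and Lemma~\ref{lem:Om}, Algorithm~\ref{alg:Om} decides forward-flatness. It needs polynomially many field operations, partial derivatives and zero tests in $\mathcal K$. Indeed, the $x_{[k]}$ are obtained by evaluating $f$ repeatedly, and intersections and annihilators by Gaussian elimination. Each $\Omega_{k+1}\subset X_k$ is reached after at most $n$ passes, each of which differentiates a basis and selects a new one.

Represent elements of $\mathcal K$ by numerator and denominator, without cancellation. The computation then produces integer polynomials $g_1,\dots,g_T$, with $T$ polynomially bounded. Each is $1$, a variable, a sum, difference or product of two earlier ones, or a partial derivative of an earlier one. We store only these instructions. It remains to test $g_t=0$ in polynomial space, for which we compute coefficients on demand (compare \cite{KP}).

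By induction, $\deg g_t\le2^t$, and the absolute values of the coefficients of $g_t$ sum to at most $2^{2^t}$. A nonzero coefficient thus has at most $2^T$ prime divisors, whereas there are more than $2^T$ primes below $4^{T+1}$. So it suffices to run through all monomials of degree at most $2^T$ and all moduli below $4^{T+1}$, and to compute the corresponding coefficient modulo each modulus.

This is done recursively. For a product, loop over all factorizations of the monomial and accumulate the products of two coefficients. Sums, differences and derivatives need at most two recursive calls. The depth is at most $T$, and each level stores a bounded number of residues and exponent vectors, of $O(\nu T)$ bits each.

For backward-flatness, replace $X_k$ by $X_{n-k}$. Near the origin, $\mathbb{R}^\nu$ also parameterizes the trajectories of length $n$ of the associated system, with the states in reverse order, so the proof of Lemma~\ref{lem:Om} applies to that system.
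\end{proof}

\section{Complexity of Forward-flatness}\label{sec:main}

\subsection{Technical Results}

The first lemma allows us to read off Step~1 from implicit system equations.

\begin{lem}\label{lem:impl}
Suppose that $(x,u)\mapsto(x,f(x,u))$ is a diffeomorphism onto the solution set of equations $\rho(x,x^+)=0$, where $\partial_{x^+}\rho$ has full row rank. Split $x=(x_a,x_b)$ and $\rho=(\rho_a,\rho_b)$. If $\rho_a$ does not contain $x_b$, then at every point where $\partial_{x_b}\rho_b$ has full row rank, the components of $\partial_{x^+}\rho_a\,\dd x^+$ are a basis of $\spn\{\dd x_a\}\cap F$.
\end{lem}

\begin{proof}
The linear relations between $\dd x$ and $\dd x^+$ are exactly $\mu\,(\partial_x\rho\,\dd x+\partial_{x^+}\rho\,\dd x^+)=0$, with a row vector $\mu=(\mu_a,\mu_b)$. Such a relation is free of $\dd x_b$ if and only if $\mu_b=0$.
\end{proof}

In this situation we say that the equations $\rho_b$ \emph{drop out} and the equations $\rho_a$ \emph{remain}.

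Next, consider formulas
\begin{equation}\label{eq:qbf}
\mathsf{Q}_\kappa r_\kappa\ \cdots\ \mathsf{Q}_1r_1:\quad \ell(r_1,\dots,r_\kappa)=0,
\end{equation}
where $r_i\in\{0,1\}$, $\mathsf{Q}_i\in\{\exists,\forall\}$, and $\ell$ is affine with integer coefficients. Deciding their truth is PSPACE-hard. To see this, start from a quantified formula in 3-CNF \cite{SM}, and write its literals as $r$ or $1-r$. For the $i$th clause, introduce two innermost existential variables $t_i,t_i'$, and let $\epsilon_i$ be the sum of its three literals minus $1+t_i+t_i'$. The clause holds if and only if $\epsilon_i=0$ for some $t_i,t_i'$. Since $|\epsilon_i|\le3$, the sum $\ell=\sum_i4^i\epsilon_i$ vanishes if and only if all $\epsilon_i$ do. After adding one more variable, we may assume that $\mathsf{Q}_1=\exists$ and that $r_1$ does not occur in $\ell$.

Put $q=2\kappa$, $w=(w_1,\dots,w_q)$ and $N=\kappa(q+2)$. We assign a \emph{type} $\tI$, $\tS$, $\tM$ or $\tC$ (interpolate, sum, multiply, check) to each $j=1,\dots,N$. The types are given by $\kappa$ consecutive blocks, the $i$th of which is
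\[
\tM\,\tC\,\underbrace{\tI\cdots\tI}_{q}\quad\text{if }\mathsf{Q}_i=\exists,\qquad\qquad
\tS\,\tS\,\underbrace{\tI\cdots\tI}_{q}\quad\text{if }\mathsf{Q}_i=\forall .
\]
Starting from $\phi_0(w)=\ell(w_1,w_3,\dots,w_{q-1})$, define
\begin{equation}\label{eq:phi}
\psi_j(\tau)=\phi_{j-1}(\tau,w_1,\dots,w_{q-1}),\qquad
\phi_j(w)=\begin{cases}
(1-w_q)\psi_j(0)+w_q\psi_j(1)&\text{type }\tI,\\
\psi_j(0)+\psi_j(1)&\text{type }\tS,\\
\psi_j(0)\,\psi_j(1)&\text{type }\tM,\\
\psi_j(0)&\text{type }\tC.
\end{cases}
\end{equation}
These polynomials serve only for the analysis. The reduction computes none of them except $\phi_0$.

\begin{lem}\label{lem:phi}
Every $\psi_j$ has degree at most two in $\tau$. If $j$ has type $\tM$, then $\psi_j$ is affine in $\tau$ and independent of $w_1$. The polynomial $\phi_N$ is a constant, and it vanishes if and only if \eqref{eq:qbf} is true.
\end{lem}

\begin{proof}
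Put $\chi_0=\ell$. Let $\chi_i(r_{i+1},\dots,r_\kappa)$ be the polynomial that is affine in each variable and agrees at Boolean points with
\[
\chi_{i-1}(0,\cdot)\,\chi_{i-1}(1,\cdot)\quad\text{if }\mathsf{Q}_i=\exists,\qquad
2\bigl(\chi_{i-1}(0,\cdot)+\chi_{i-1}(1,\cdot)\bigr)\quad\text{if }\mathsf{Q}_i=\forall .
\]
We claim that block $i$ turns $\chi_{i-1}(w_1,w_3,\dots)$ into $\chi_i(w_1,w_3,\dots)$. At the first index $j$ of the block, $\psi_j(\tau)=\chi_{i-1}(\tau,w_2,w_4,\dots)$, which is affine in $\tau$ and independent of $w_1$. The first two steps produce the displayed expression, evaluated at $(w_1,w_3,\dots)$. It has degree at most two in each variable. A step of type $\tI$ interpolates affinely in the first argument and moves that argument to the last position. After $q$ such steps, every argument has been interpolated and is back in its place. This proves the claim and the degree bounds.

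At Boolean points $\chi_1=\ell^2$, so all $\chi_i$ with $i\ge1$ are nonnegative there. By induction, $\chi_i$ vanishes at a Boolean point exactly if $\mathsf{Q}_ir_i\cdots\mathsf{Q}_1r_1:\ell=0$ holds at that point. Finally, $\phi_N=\chi_\kappa$.
\end{proof}

We now define the system. Its state consists of $w$ and the coefficients of polynomials $A_j(\tau)$, $B_j(\tau)$, $j=1,\dots,N$, in an indeterminate $\tau$. A prime denotes $\partial_\tau$. Shifts and differentials act on the coefficients only. Thus $B_j^+(w_1)$ is the shifted polynomial evaluated at the unshifted variable $w_1$. Put $a_j=A_j(0)$, and define the degree bounds and the expressions $b_j$, $\alpha_j$, $\beta_j$ by
\[
\begin{array}{c|c|c|c|c|c}
\text{type}&\deg A_j\le&\deg B_j\le&b_j&\alpha_j&\beta_j\\\hline
\tI&0&2&(1-w_q)B_j(0)+w_qB_j(1)&0&u_{j1}+u_{j2}\tau\\
\tS&0&2&B_j(0)+B_j(1)&0&u_{j1}+u_{j2}\tau\\
\tM&1&2&B_j(1)&u_{j0}&u_{j1}+u_{j2}\tau\\
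\tC&0&1&B_j(0)&0&B_{j-1}(0)-A_{j-1}(1)
\end{array}
\]
The inputs are the $u_{ji}$ in this table and two further variables $u_0$ and $a_0$. With $b_0=b_N+\phi_0(w)\,a_0$, the system is
\begin{equation}\label{eq:ring}
\begin{aligned}
w^+&=(w_2,\dots,w_q,u_0),\\
A_j^+(\tau)&=a_{j-1}+(\tau-w_1)\,\alpha_j,\\
B_j^+(\tau)&=b_{j-1}+(\tau-w_1)\,\beta_j,\qquad j=1,\dots,N.
\end{aligned}
\end{equation}
Comparing powers of $\tau$ gives a quadratic control-affine system with integer coefficients and an equilibrium at the origin. It can be written down in polynomial time.

The idea is as follows. The input $a_0$ moves $(a_0,b_0)$ along a line of slope $\phi_0$. The variable $w_1$ is forgotten in each time step, so a projectable direction has to work for all values of $w_1$ at once. This forces the identity $B_j=\psi_jA_j$ between the variations of the two polynomials, and the slope is passed on according to \eqref{eq:phi}. After $N$ rounds, the direction acts on $b_0$ again if and only if $\phi_N\neq0$.

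\subsection{Main Result}

\begin{thm}\label{thm:main}
For polynomial systems with rational coefficients and regular origin, deciding forward-flatness is PSPACE-complete, and so is deciding backward-flatness. Hardness holds for quadratic control-affine systems in the first case and for cubic systems in the second.

More precisely, every equilibrium of \eqref{eq:ring} is regular. If \eqref{eq:qbf} is false, then \eqref{eq:ring} is globally forward-flat. If \eqref{eq:qbf} is true, then \eqref{eq:ring} is not forward-flat around any equilibrium.
\end{thm}

\begin{proof}
We change coordinates, construct the flat output, compute the sequence $P_k$, and finally reverse time.

\emph{Step 1: New coordinates.} By \eqref{eq:phi} and \eqref{eq:ring},
\begin{equation}\label{eq:key}
\psi_j^+(w_1)=\phi_{j-1}.
\end{equation}
If $j$ has type $\tC$, then $j-1$ has type $\tM$, so $\psi_{j-1}$ and $\phi_{j-1}$ are independent of $w_1$. Hence $\phi_j^+=\phi_{j-1}$, and there is a polynomial $\gamma_j(w)$ with $\gamma_j^+=\psi_{j-1}(1)$. Replace $B_j$ by
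\[
R_j=\begin{cases}B_j-\psi_jA_j&\text{types }\tI,\tS,\tM,\\ B_j-\phi_jA_j+\gamma_jB_j'&\text{type }\tC.\end{cases}
\]
By Lemma~\ref{lem:phi}, $R_j$ obeys the same degree bound as $B_j$. So this is a polynomial state transformation with polynomial inverse. Define
\[
\begin{array}{c|c|c}
\text{type}&e_j&s_j\\\hline
\tI&(1-w_q)R_j(0)+w_qR_j(1)&(R_j(1)-R_j(0),\ R_j'')\\
\tS&R_j(0)+R_j(1)&(R_j(1)-R_j(0),\ R_j'')\\
\tM&R_j(1)+\psi_j(1)R_j(0)&(R_j(0),\ R_j'')\\
\tC&R_j(0)-\gamma_jR_j'&R_j'
\end{array}
\]
In each case, $R_j\mapsto(e_j,s_j)$ is a linear bijection whose inverse is polynomial in $w$. For the types $\tI$, $\tS$, $\tC$ we have $e_j=b_j-\phi_ja_j$. We also put
\[
e_0=b_0-\phi_0a_0=b_N=e_N+\phi_Na_N .
\]
If $j$ is not of type $\tC$, then $j-1$ is not of type $\tM$, and \eqref{eq:key} gives $R_j^+(w_1)=b_{j-1}-\phi_{j-1}a_{j-1}=e_{j-1}$. If $j$ has type $\tC$, then, omitting the index $j-1$ on the right,
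\[
R_j^+(w_1)=B(1)-\psi(0)\psi(1)A(0)+\psi(1)\bigl(B(0)-A(1)\bigr)=R(1)+\psi(1)R(0),
\]
which is again $e_{j-1}$. Eliminating the inputs from \eqref{eq:ring} therefore yields
\begin{subequations}\label{eq:impl}
\begin{align}
w_i^+&=w_{i+1},&&i=1,\dots,q-1,\label{eq:W}\\
A_j^+(w_1)&=A_{j-1}(0),&&j=2,\dots,N,\label{eq:A}\\
(R_j^+)'&=R_{j-1}(0)+\psi_{j-1}(0)A_{j-1}(0)-A_{j-1}(1),&&j\text{ of type }\tC,\label{eq:AC}\\
R_j^+(w_1)&=e_{j-1},&&j=1,\dots,N.\label{eq:R}
\end{align}
\end{subequations}
Conversely, every solution $(x,x^+)$ of \eqref{eq:impl} comes from a unique input, which is polynomial in $(x,x^+)$. Namely, $u_0=w_q^+$, $a_0=A_1^+(w_1)$, and the other inputs are obtained by polynomial division by $\tau-w_1$.

Put $\zeta=(w_1,a_N,s_1,\dots,s_N)$. For arbitrary values of $(x^+,\zeta)$, the equations \eqref{eq:impl} have exactly one solution $x$, and it is polynomial in $(x^+,\zeta)$. Indeed, \eqref{eq:W} gives $w$, then \eqref{eq:R} gives $e_1,\dots,e_N$ and hence all $R_j$, and \eqref{eq:A}, \eqref{eq:AC} give $A_1,\dots,A_{N-1}$. Thus $(x^+,\zeta)$ are global adapted coordinates. In particular, the system is submersive everywhere and $\dim(\zeta)=m$.

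\emph{Step 2: A flat output for $\phi_N\neq0$.} Consider the $m$-tuple
\[
y=(w_1,e_N,s_1,\dots,s_N).
\]
The shifts of $w_1$ give $w$, and then $(e_N,s_N)$ gives $R_N$. By \eqref{eq:R} we obtain $e_{N-1}$, hence $R_{N-1}$, and so on down to $R_1$ and $e_0$. Next, $A_N=a_N=(e_0-e_N)/\phi_N$. Equations \eqref{eq:A} and \eqref{eq:AC} give $A_{N-1},\dots,A_1$ in turn, and the inputs follow from $(x,x^+)$. As $\phi_N$ is a constant, all these expressions are polynomials in $y$ and its forward-shifts. So the system is globally forward-flat.

\emph{Step 3: The sequence of codistributions.} In \eqref{eq:AC} and \eqref{eq:R}, write $w_{i-1}^+$ in place of $w_i$ for $i\ge2$. The unshifted variables $w_2,\dots,w_q$ then occur only in \eqref{eq:W}. The Jacobian of \eqref{eq:impl} with respect to $x^+$ has full row rank, so Lemma~\ref{lem:impl} is applicable.

Let $(Z_1,\dots,Z_{2N})=(A_1,\dots,A_N,R_1,\dots,R_N)$. For $2\le j\le N$, let $G_j$ consist of the equations \eqref{eq:A} and \eqref{eq:AC} with index $j$. For $1\le j\le N$, let $G_{N+j}$ be the equation \eqref{eq:R} with index $j$. By inspection:
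\begin{quote}
$G_k$ does not contain the unshifted variables $Z_1,\dots,Z_{k-2}$, and its Jacobian with respect to $Z_{k-1}$ has full row rank everywhere. The only exception is $G_{N+1}$ in the case $\phi_N=0$, which then does not contain $Z_N$ either.
\end{quote}
We claim that, at every point,
\begin{equation}\label{eq:Pk}
P_{k+1}=\spn\{\dd w_1,\dots,\dd w_{q-1},\dd Z_{k+1},\dots,\dd Z_{2N}\}
\end{equation}
for $1\le k\le N$, and for $1\le k\le2N-1$ if $\phi_N\neq0$.

By induction, $P_k$ is spanned by the differentials of all coordinates except $Z_1,\dots,Z_{k-1}$ and, if $k\geq2$, $w_q$. The equations $G_2,\dots,G_k$ and, if $k\ge2$, the equation $w_{q-1}^+=w_q$ drop out, since their Jacobian with respect to the missing coordinates is block triangular with diagonal blocks of full row rank. All other equations remain. Hence $P_k\cap F$ has constant dimension and contains $\dd w_1^+,\dots,\dd w_{q-2}^+$.

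The equation $G_{2N}$ is among those that remain. Since $N-1$ has type $\tI$, it contributes the form
\[
(\dd R_N^+)(w_1)-\sigma\,\dd w_{q-1}^+,\qquad \sigma=R_{N-1}(1)-R_{N-1}(0).
\]
Here $w_1$ and $\sigma$ are two different components of $\zeta$. Differentiation with respect to $\sigma$ shows that $\dd w_{q-1}^+\in P_{k+1}^+$.

Modulo $\dd w_1^+,\dots,\dd w_{q-1}^+$, the remaining equations \eqref{eq:A} and \eqref{eq:R} contribute the forms $(\dd Z_l^+)(w_1)$ with $l>k$. Together with their derivatives with respect to $w_1$, these span the differentials of all coefficients of $Z_l^+$, at every point. Equations \eqref{eq:AC} remain only for $k<N$, and their forms $(\dd R_j^+)'$ then lie in this span. No other differential occurs, which proves \eqref{eq:Pk}.

Let $\phi_N=0$. In round $N+1$, the same equations remain as in round $N$. Hence $P_{N+2}=P_{N+1}\neq0$.

Let $\phi_N\neq0$. From round $2N$ on, all $G_k$ drop out, and only equations \eqref{eq:W} remain. Hence $P_{2N+1}=\spn\{\dd w_1,\dots,\dd w_{q-2}\}$, and each further round removes the last differential until zero is reached.

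In both cases all dimensions are constant, so every equilibrium is regular. Lemma~\ref{lem:phi}, Step~2 and Theorem~\ref{thm:test} now give the second paragraph of the theorem. As PSPACE is closed under complementation, forward-flatness is PSPACE-hard.

\emph{Step 4: Backward-flatness.} Return to the coordinates of \eqref{eq:ring}. Form $\tilde s_j$ from $B_j$ in the way $s_j$ is formed from $R_j$, and take $(w_1,a_N,\tilde s_1,\dots,\tilde s_N)$ as the input of the associated system. The state $x$ is recovered from $x^+$ and this input by \eqref{eq:W} and
\[
a_{j-1}=A_j^+(w_1),\qquad b_{j-1}=B_j^+(w_1),\qquad b_N=b_0-\phi_0a_0 .
\]
Indeed, $(b_j,\tilde s_j)$ determines $B_j$, and $A_{j-1}(1)=B_{j-1}(0)-(B_j^+)'$ for $j$ of type $\tC$. All resulting expressions have degree at most three and can be computed in polynomial time. This cubic system is backward-flat if and only if \eqref{eq:ring} is forward-flat. Proposition~\ref{prop:upper} completes the proof.
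\end{proof}

For linear systems the test is a matter of linear algebra over $\mathbb{Q}$, so degree two is the lowest at which hardness can be expected.

\section{Further Properties}\label{sec:further}

The number of inputs of \eqref{eq:ring} grows with the formula. With only three inputs, the test can still be made to evaluate a permanent.

\begin{thm}\label{thm:three}
From a square integer matrix $\Gamma$ one can compute in polynomial time a quadratic control-affine system with three inputs and regular origin that is forward-flat around the origin if and only if $\per(\Gamma)=0$. Consequently, for every fixed $m\geq3$ and under the promise of regularity, forward-flatness of quadratic systems and backward-flatness of cubic systems are coNP-hard.
\end{thm}

\begin{proof}
\emph{Step 1: The system.} Let $\Gamma=(c_{ij})$ be of size $d\times d$, and put $K=2d+3$ and $p=(K+1)(d^2+1)$. Among the variables $w_1,\dots,w_p$, denote $w_{K+1},w_{2(K+1)},\dots,w_{d^2(K+1)}$ by $t_{ij}$, $1\le i,j\le d$. Let $\lambda_1=\lambda_2=\lambda_K=w_p$, and let $\lambda_3,\dots,\lambda_{K-1}$ be the $2d$ factors of
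\[
H=\prod_{i}\Bigl(\sum_jc_{ij}t_{ij}\Bigr)\prod_j\Bigl(\sum_it_{ij}\Bigr).
\]
We use the standard fact that the mean of $H$ over $t_{ij}=\pm1$ is $\per(\Gamma)$. Indeed, a term survives exactly if the two products select the same positions, and these then form a permutation.

Let $\bar\lambda_k$ be $\lambda_k$ with the index of each $w_i$ lowered by $K-k$. Write $\langle B\rangle=\frac12(B(1)+B(-1))$. The state consists of $w_1,\dots,w_p$, $z_0,\dots,z_{2K}$ and a polynomial $B(\tau)$ of degree at most two. The equations are
\begin{equation}\label{eq:three}
\begin{aligned}
&w_i^+=w_{i+1}\quad(i<p),\qquad w_p^+=z_0,\\
&z_{2k-2}^+=z_{2k-1},\qquad z_{2k-1}^+=z_{2k}-\bar\lambda_kz_{2k-1}\quad(1\le k\le K),\qquad z_{2K}^+=u_1,\\
&B^+(\tau)=\langle B\rangle+z_{2K}+\tfrac12w_1+(\tau-w_1)(u_2+u_3\tau).
\end{aligned}
\end{equation}
They can be solved for $(x,u)$ in terms of $x^+$ and $(w_1,B'(0),B'')$, using $z_{2k}=z_{2k-1}^++\bar\lambda_kz_{2k-2}^+$ and $\langle B\rangle=B^+(w_1)-z_{2K}-\frac12w_1$. So the system is submersive everywhere and has a cubic associated system.

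\emph{Step 2: New coordinates.} Put $q=p+2K+1$ and $w_i=\delta^{i-1}(w_1)$ for $p<i\le q$. We have $z_0=w_{p+1}$ and $z_{2k}=\delta^2(z_{2k-2})+\bar\lambda_k\delta(z_{2k-2})$. Hence $z_i-w_{p+1+i}$ is an integer polynomial in $w_1,\dots,w_{p+i}$ without constant term. We may therefore use $(w_1,\dots,w_q,B)$ as the state and $w_q^+$ as an input. Expanding the recursion gives
\begin{equation}\label{eq:exp}
z_{2K}=\sum_{J\subset\{1,\dots,K\}}w_{p+K+1+|J|}\prod_{k\notin J}\delta^{\,n_k}(\lambda_k),\qquad n_k=|\{i\in J:i>k\}| .
\end{equation}
The term for $J=\emptyset$ is $g_1=H\,w_p^3\,w_{p+K+1}$. Let $g_0$ be the sum of the others.

Every term of $g_0$ has degree at most two in each variable. To see this, note that the shifts of the $t_{ij}$ and of $w_p$ of orders $0,\dots,K$ are pairwise different, and different from the leading factor in \eqref{eq:exp}. Each $t_{ij}$ occurs in at most two of the $\lambda_k$. A cube could thus arise only if $1,2,K\notin J$ and $n_1=n_K$. But then $|J|=n_1=n_K=0$. Moreover, each term is linear in its leading factor, so $g_0$ has mean zero on $\{\pm1\}^q$.

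After eliminating $u_2,u_3$, the last line of \eqref{eq:three} reads
\[
B^+(w_1)=\langle B\rangle+g,\qquad g=g_0+g_1+\tfrac12w_1 .
\]
Let $h(w)$ have degree at most two in $w_1$. Replacing the state $B$ by $B-h(\tau,w_1,\dots,w_{q-1})$ preserves the form of this equation and replaces $g$ by
\[
g-h+\mathcal Th,\qquad \mathcal Th=\langle h(\tau,w_1,\dots,w_{q-1})\rangle .
\]
The operator $\mathcal T$ averages over the first variable and lowers all other indices. It preserves integrality of coefficients. Apply this replacement successively with
\[
h=g_0,\ \mathcal Tg_0,\ \dots,\ \mathcal T^{q-1}g_0,\qquad h=g_1,\ \mathcal Tg_1,\ \dots,\ \mathcal T^{p-2}g_1,\qquad h=\tfrac12w_1 .
\]
Each of these has degree at most two in $w_1$. Furthermore, $\mathcal T^qg_0=0$, $\mathcal Tw_1=0$ and $\mathcal T^{p-1}g_1=c\,w_1^3w_{K+2}$ with $c=\per(\Gamma)$. We arrive at a state $R=B-\Psi(\tau,w)-\tau/2$, where $\Psi$ has integer coefficients, and at the implicit equations
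\begin{equation}\label{eq:red}
w_i^+=w_{i+1}\quad(i<q),\qquad R^+(w_1)=\langle R\rangle+c\,w_1^3\,w_{K+1}^+ .
\end{equation}

\emph{Step 3: The sequence of codistributions.} Use $\zeta=(w_1,R'(0),R'')$. Suppose that $P_k=\spn\{\dd w_1,\dots,\dd w_i,\dd R\}$ with $i\geq1$. By Lemma~\ref{lem:impl}, $P_k\cap F$ has the basis
\[
\dd w_1^+,\ \dots,\ \dd w_{i-1}^+,\qquad(\dd R^+)(w_1)-c\,w_1^3\,\dd w_{K+1}^+ .
\]
Differentiating up to three times with respect to $w_1$ gives, at every point,
\[
P_{k+1}=\spn\{\dd w_1,\dots,\dd w_{i-1},\ c\,\dd w_{K+1},\ \dd R\}.
\]
If $c\neq0$, the sequence becomes stationary at $i=K+1$. If $c=0$, it reaches $\spn\{\dd R\}$. The derivative of the last equation of \eqref{eq:red} with respect to $w_1$ is then $(R^+)'(w_1)$. At the origin of \eqref{eq:three}, this equals $-\partial_\tau\Psi(0,0)-\frac12$, which is not an integer and hence not zero. So all equations drop out near the origin, and the next codistribution is zero. In both cases the origin is regular, and Theorem~\ref{thm:test} proves the first assertion.

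Valiant \cite{Va} constructs in polynomial time, from a Boolean formula in CNF, an integer matrix whose permanent is a power of four times the number of satisfying assignments. For this matrix, \eqref{eq:three} is forward-flat exactly if the formula is unsatisfiable. For $m>3$, append decoupled scalar systems $x^+=u$. For backward-flatness, take the associated system.
\end{proof}

In both constructions, the difficulty comes from the forms added in Step~2 of Algorithm~\ref{alg:P}. If no forms are added, the test can be carried out by evaluation at random points, as in Sedoglavic's observability test \cite{Se}.

\begin{prop}\label{prop:static}
For polynomial systems with regular origin and $\operatorname{rank}(\partial_uf)=m$, static feedback linearizability is decidable in randomized polynomial time with bounded error. The same holds for forward-flatness of polynomial systems with regular origin and $m=1$.
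\end{prop}

\begin{proof}
Such a system is static feedback linearizable if and only if all $E_k$ are projectable and their dimension reaches $n+m$ \cite{Gr,KDS}. By \eqref{eq:dual}, this means that Step~2 never adds anything and $P_{\bar k}=0$. For $m=1$, the same condition characterizes forward-flatness. Indeed, Step~1 then lowers the dimension by at most one, so if Step~2 adds a form, we get $P_{k+1}=P_k\neq0$.

By Lemma~\ref{lem:Om}, we may run Algorithm~\ref{alg:Om} and reject as soon as some $\Omega_k\cap X_k$ is not invariant. Lie derivatives are then tested but never reused, so differentiations are nested at most twice. Each level of differentiation can be removed by the sum and product rules, at the cost of a factor $O(\nu)$ in the number of instructions. This leaves polynomially many zero tests for arithmetic circuits of polynomial size, which take randomized polynomial time \cite{IM}.
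\end{proof}

The same technique verifies a proposed flat output. Short flat outputs would therefore be short certificates for a PSPACE-complete problem. Recall that MA consists of the problems that have certificates of polynomial length which can be checked in randomized polynomial time. The equality $\mathrm{PSPACE}=\mathrm{MA}$ would collapse the polynomial hierarchy.

\begin{cor}\label{cor:size}
Unless $\mathrm{PSPACE}=\mathrm{MA}$, there is no polynomial $\pi$ with the following property. Every globally forward-flat quadratic system of description length $s$ has a flat output around the origin that is computed from $1,x,u,\dots,u_{[\pi(s)]}$ by at most $\pi(s)$ additions, subtractions, multiplications and divisions by functions that do not vanish at the origin.
\end{cor}

\begin{proof}
We first bound the number of shifts needed in a parameterization. Let $y$ be a rational function of $\tilde x=(x,u,\dots,u_{[l]})$, and put $\tilde n=\dim(\tilde x)$. Over the field of rational functions of $x,u,u_{[1]},\dots$, let
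\[
V_r=\spn\{\dd\tilde x\}\cap\spn\{\dd y,\dots,\dd y_{[r]}\}.
\]
A combination of $\dd y_{[1]},\dots,\dd y_{[r+1]}$ that lies in $\spn\{\dd\tilde x\}$ contains no $\dd u_{[i]}$ with $i\geq l+2$, and hence lies in $\spn\{\dd\tilde x^+\}$. Therefore
\[
V_{r+1}=\spn\{\dd y\}+\bigl(\spn\{\dd\tilde x\}\cap\spn\delta(V_r)\bigr).
\]
The increasing sequence $V_r$ is thus stationary as soon as two consecutive terms agree, and in particular from $r=\tilde n$ on.

It follows that a rational $m$-tuple $y$ that is defined at the origin is a flat output there if and only if two conditions hold:
\begin{enumerate}
\item[(a)] $\dd y,\dots,\dd y_{[\tilde n]}$ are linearly independent at the origin;
\item[(b)] adjoining $\dd x$ and $\dd u$ does not increase their generic rank.
\end{enumerate}
Necessity follows from the bound just proved and from Section~\ref{sec:sys}. Conversely, (a) and (b) imply $\dd x,\dd u\in\spn\{\dd y,\dots,\dd y_{[\tilde n]}\}$ at all points near the origin, so $x$ and $u$ are locally functions of $y,\dots,y_{[\tilde n]}$.

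Given a circuit for $y$, the nonvanishing of its divisors and the conditions (a), (b) can be checked in randomized polynomial time, as in Proposition~\ref{prop:static}. If $\pi$ existed, then by Theorem~\ref{thm:main} every false formula \eqref{eq:qbf} would have a certificate of this kind, and no true formula would. Hence $\mathrm{PSPACE}\subset\mathrm{MA}$. The reverse inclusion always holds.
\end{proof}

\section{Example}\label{sec:ex}

The following academic example shows how the test computes a mean value. To keep it small, we allow higher degree instead of generating the product by the states $z_i$ of \eqref{eq:three}. With a parameter $\mu\in\mathbb{Q}$, let
\begin{align*}
w_1^+&=w_2,& b_0^+&=b_0+b_2+w_1+(w_1^2-\mu)\,w_2^3w_3-w_1u_2,\\
w_2^+&=w_3,& b_1^+&=u_2-w_1u_3,\\
w_3^+&=u_1,& b_2^+&=u_3 .
\end{align*}
In the coordinates $r_0=b_0+\mu w_1^3w_2$, $r_1=b_1-1$, $r_2=b_2-w_1^3w_2$, elimination of $u_2$ and $u_3$ gives
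\begin{equation}\label{eq:ex}
r_0^++w_1r_1^++w_1^2r_2^+=r_0+r_2+(1-\mu)\,w_1^3\,w_1^+ .
\end{equation}
The factor $1-\mu$ is the mean of $w_1^2-\mu$ over $w_1=\pm1$. Algorithm~\ref{alg:P} yields
\[
P_2=\spn\{\dd w_1,\dd w_2,\dd r\},\qquad P_3=\spn\{\dd w_1,\dd r\},\qquad P_4=\spn\{(1-\mu)\,\dd w_1,\dd r\}.
\]
For $\mu\neq1$ we have $P_4=P_3$, and the system is not forward-flat. For $\mu=1$, equation \eqref{eq:ex} can be solved for $w_1$ near the origin, where $r_1=-1$. Then $P_5=0$, and $(r_0,r_1,r_2)$ is a flat output. In Theorem~\ref{thm:three}, the factor $w_1^2-\mu$ is replaced by the polynomial $H$, and the test averages over one variable per round.

\section{Conclusion}

For polynomial systems at regular equilibria, forward-flatness and backward-flatness are PSPACE-complete. The geometric tests, once freed of backward-shifts, attain this bound, and no other test can run in polynomial time unless $\mathrm{P}=\mathrm{PSPACE}$. The cost arises in the one step that distinguishes them from the test for static feedback linearizability: the passage to the largest projectable subdistribution or, dually, to the smallest invariant codistribution. Forward-flatness is decidable in randomized polynomial time for one input and is coNP-hard for three. We have not determined its complexity for two inputs, nor whether a fixed number of inputs suffices for PSPACE-hardness.

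\begin{thebibliography}{99}\small
\bibitem{AM} E.~Aranda-Bricaire and C.~H.~Moog. Linearization of discrete-time systems by exogenous dynamic feedback. \emph{Automatica}, 44:1707--1717, 2008.
\bibitem{AB} S.~Arora and B.~Barak. \emph{Computational Complexity: A Modern Approach}. Cambridge University Press, 2009.
\bibitem{BT} V.~D.~Blondel and J.~N.~Tsitsiklis. A survey of computational complexity results in systems and control. \emph{Automatica}, 36:1249--1274, 2000.
\bibitem{DKS} J.~Diwold, B.~Kolar, and M.~Sch\"oberl. A trajectory-based approach to discrete-time flatness. \emph{IEEE Control Syst. Lett.}, 6:289--294, 2022.
\bibitem{FLMR} M.~Fliess, J.~L\'evine, P.~Martin, and P.~Rouchon. Flatness and defect of non-linear systems: introductory theory and examples. \emph{Int. J. Control}, 61:1327--1361, 1995.
\bibitem{Gr} J.~W.~Grizzle. Feedback linearization of discrete-time systems. In \emph{Analysis and Optimization of Systems}, Lecture Notes in Control and Information Sciences 83, pages 273--281. Springer, 1986.
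\bibitem{IM} O.~H.~Ibarra and S.~Moran. Probabilistic algorithms for deciding equivalence of straight-line programs. \emph{J. ACM}, 30:217--228, 1983.
\bibitem{KK} A.~Kaldm\"ae and \"U.~Kotta. On flatness of discrete-time nonlinear systems. \emph{IFAC Proceedings Volumes}, 46(23):588--593, 2013.
\bibitem{KP} P.~Koiran and S.~Perifel. VPSPACE and a transfer theorem over the reals. \emph{Comput. Complexity}, 18:551--575, 2009.
\bibitem{KDS} B.~Kolar, J.~Diwold, and M.~Sch\"oberl. Necessary and sufficient conditions for difference flatness. \emph{IEEE Trans. Automat. Control}, 68:1715--1721, 2023.
\bibitem{KSS} B.~Kolar, J.~Schrotshamer, and M.~Sch\"oberl. A dual geometric test for forward-flatness. \emph{Automatica}, 179:112425, 2025.
\bibitem{Back2} B.~Kolar, J.~Schrotshamer, and M.~Sch\"oberl. A geometric characterization of backward-flat nonlinear discrete-time systems. arXiv:2612.13286, 2026.
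\bibitem{LFKN} C.~Lund, L.~Fortnow, H.~Karloff, and N.~Nisan. Algebraic methods for interactive proof systems. \emph{J. ACM}, 39:859--868, 1992.
\bibitem{Dual} J.~Schrotshamer, B.~Kolar, and M.~Sch\"oberl. Duality of geometric tests for forward-flatness. arXiv:2408.11143, 2024.
\bibitem{Back1} J.~Schrotshamer, B.~Kolar, and M.~Sch\"oberl. Testing backward-flatness of nonlinear discrete-time systems. arXiv:2602.08385, 2026.
\bibitem{Se} A.~Sedoglavic. A probabilistic algorithm to test local algebraic observability in polynomial time. \emph{J. Symbolic Comput.}, 33:735--755, 2002.
\bibitem{Sha} A.~Shamir. IP = PSPACE. \emph{J. ACM}, 39:869--877, 1992.
\bibitem{She} A.~Shen. IP = PSPACE: simplified proof. \emph{J. ACM}, 39:878--880, 1992.
\bibitem{So} E.~D.~Sontag. Controllability is harder to decide than accessibility. \emph{SIAM J. Control Optim.}, 26:1106--1118, 1988.
\bibitem{SM} L.~J.~Stockmeyer and A.~R.~Meyer. Word problems requiring exponential time. In \emph{Proc. 5th ACM Symposium on Theory of Computing}, pages 1--9, 1973.
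\bibitem{Va} L.~G.~Valiant. The complexity of computing the permanent. \emph{Theoret. Comput. Sci.}, 8:189--201, 1979.
\end{thebibliography}

\end{document}
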